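\documentclass[draftcls,onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\bdelta}{\boldsymbol{\delta}}
\newcommand{\mulo}{\underline{\boldsymbol{\mu}}}
\newcommand{\muhi}{\overline{\boldsymbol{\mu}}}

\begin{document}

\title{A short proof of the decomposition theorem for joint economic
dispatch and frequency regulation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Power systems schedule slow and fast generators by separate procedures. Cai,
Mallada and Wierman showed that this separation costs nothing if the slow
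generators' costs are offset by the expected change in nodal prices. They also
showed that this offset is necessary at each node where both generators are
strictly within their limits in the first period of the optimal schedule. The
setting is a feasible DC network with finitely many demand outcomes of positive
probability and strictly convex, continuously differentiable costs. We give a
short proof of both statements under the same assumptions. The original proof
matches the Karush-Kuhn-Tucker systems of three optimization problems. Ours
writes one function as a sum of three terms with a common minimizer, and obtains
both sub-problems from that function. It introduces no multipliers for either
sub-problem.
\end{abstract}

\section{Introduction}

An Independent System Operator (ISO) has to cover a changing load with generators
that move at very different speeds~\cite{Wood,Bergen}. It does so in two layers.

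\emph{Economic dispatch} is the slow layer. Every few minutes it chooses the
cheapest setpoints that the network can carry, and the multipliers of this
optimization define a price at each node~\cite{Wood,Schweppe}.

\emph{Frequency regulation} is the fast layer. Between two dispatch runs it moves
the responsive generators to absorb changes in load, while the others stay at
their setpoints~\cite{Bergen}.

Cai, Mallada and Wierman~\cite{CMW}, extending their conference
paper~\cite{CMWcdc}, asked when the two layers together minimize expected cost.
Their main result, the decomposition theorem, is that one linear correction to
the dispatch objective suffices in a convex model. Their frequency controller and
market mechanism are designed around this theorem.

\subsection{Contributions of this paper}

We give a simpler proof of both parts of the decomposition theorem
(Theorem~\ref{thm:main}), with its hypotheses unchanged. These are DC power flow,
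feasibility, finitely many outcomes of positive probability, and strictly convex,
continuously differentiable costs. The necessity part concerns nodes where
neither generator is at a limit in the first period of the optimal schedule.

The only earlier proof we know is that of~\cite{CMW}, and our comparisons refer
to its arXiv version of May 2016. That proof sets out the Karush-Kuhn-Tucker
(KKT) systems of the joint problem and of both sub-problems, thirteen conditions
in all. For sufficiency, it rescales the multipliers of the first system and
checks them against the other two. For necessity, it obtains a second set of
multipliers from the dispatch problem and eliminates them.

We replace these steps by one observation. In each demand outcome, the optimal
schedule is the unique minimizer of a one-period cost, because it minimizes each
of three terms that add up to that cost. Dispatch is this one-period problem for
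the initial outcome. Regulation is the same problem with the slow generators
frozen. Necessity follows by shifting output between the two generators at one
node. The only multipliers involved are those named in the theorem.

The ingredients are classical, and our contribution is the short route from them
to the theorem. Adding up the optimality of price-taking agents is the usual
proof of the first welfare theorem~\cite{MWG}, and underlies Everett's multiplier
method~\cite{Everett}. The inequality we use for the network is the one behind
revenue adequacy of transmission rights~\cite{Hogan,Wu}. Our one-period problems
are scenario sub-problems in the sense of Rockafellar and Wets~\cite{RW}, with
$\bpi_s-\bar{\bpi}$ below as the price of nonanticipativity. The shift of output
is the textbook equal incremental cost argument~\cite{Wood}. The proof itself
relies on no result from these works or from~\cite{CMW}.

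\section{System Model}

We use the model of~\cite{CMW}, written in terms of total outputs. The network
has node set $N$ and link set $L$, and one dispatch interval consists of $K$
periods.

\subsection{Stochastic demand}

There is a finite set $S$ of outcomes, each belonging to one period. Outcome $s$
has demand $\bd_s\in\mathbb{R}^N$ and probability $p_s>0$ within its period, so
that
\begin{equation}
\sum_{s\in S}p_s=K. \label{eq:mass}
\end{equation}
The first period has a single outcome, $s=1$. Positivity of $p_s$ is also
required in~\cite{CMW}, whose proof uses strict convexity of the expected cost.

\subsection{Generation}

Node $n$ has a dispatch generator, whose output $x_n$ is the same in all
outcomes, and a regulation generator, whose output $y_{s,n}$ may depend on the
outcome. These outputs lie in compact intervals $X_n$ and $Y_n$. The costs per
period, $c_n^b:X_n\to\mathbb{R}$ and $c_n^p:Y_n\to\mathbb{R}$, are strictly
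convex and continuously differentiable. Put $X:=\prod_nX_n$, $Y:=\prod_nY_n$, and
\[
c^b(\bx):=\sum_{n\in N}c_n^b(x_n),\qquad c^p(\by):=\sum_{n\in N}c_n^p(y_n).
\]
The setpoints and recourse of~\cite{CMW} are $\mathbf{q}^b=\bx$,
$\mathbf{q}^p=\by_1$ and $\mathbf{r}_s^p=\by_s-\by_1$. This is a bijection onto
the triples that satisfy their constraint $\mathbf{r}_1^p=\mathbf{0}$.

\subsection{Network constraints}

Let $\bH\in\mathbb{R}^{L\times N}$ map nodal injections to DC line flows, and let
$\bff\in\mathbb{R}^L$ list the line capacities. An injection vector $\bz$ is
admissible if
\begin{equation}
\bone^\top\bz=0,\qquad -\bff\le\bH\bz\le\bff. \label{eq:network}
\end{equation}
The outputs that can serve outcome $s$ form the set
\[
\Omega_s:=\{(\bx,\by)\in X\times Y:\ \bx+\by-\bd_s\text{ is admissible}\}.
\]

\subsection{System operator's objective}

The ISO would like to solve
\[
SYSTEM:\quad \min_{\bx,(\by_s)}\ \sum_{s\in S}p_s\bigl(c^b(\bx)+c^p(\by_s)\bigr)
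\quad\text{s.t.}\quad (\bx,\by_s)\in\Omega_s\ \ \forall s\in S,
\]
which is assumed feasible. By compactness and strict convexity it has exactly one
solution $(\bx^*,(\by_s^*))$.

Given $\lambda_s\in\mathbb{R}$ and $\mulo_s,\muhi_s\in\mathbb{R}_+^L$, set
\[
\ell_s(\bz):=\lambda_s\bone^\top\bz+\mulo_s^\top(\bff+\bH\bz)
+\muhi_s^\top(\bff-\bH\bz).
\]
This affine function is nonnegative at every admissible $\bz$. Its gradient is
the vector of \emph{nodal prices}
\[
\bpi_s:=\lambda_s\bone+\bH^\top(\mulo_s-\muhi_s).
\]
As in~\cite{CMW}, the constraints of outcome $s$ are weighted by $p_s$, so the
Lagrangian is
\[
\mathcal{L}(\bx,(\by_s)):=\sum_{s\in S}p_s
\bigl(c^b(\bx)+c^p(\by_s)-\ell_s(\bx+\by_s-\bd_s)\bigr).
\]
We call $(\lambda_s,\mulo_s,\muhi_s)_{s\in S}$ \emph{Lagrange multipliers}
for~\eqref{eq:network} in $SYSTEM$ if
\begin{itemize}
\item[(i)] $(\bx^*,(\by_s^*))$ minimizes $\mathcal{L}$ over $X\times Y^S$, and
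\item[(ii)] $\ell_s(\bx^*+\by_s^*-\bd_s)=0$ for every $s\in S$.
\end{itemize}

This standard definition includes all multipliers in the KKT sense used
in~\cite{CMW}. Indeed, (ii) is complementary slackness. The remaining KKT
conditions say that, at the optimum, a partial derivative of $\mathcal{L}$ is
positive only if its variable is at the lower limit, and negative only if it is
at the upper limit. The optimum thus minimizes the tangent plane of $\mathcal{L}$
over $X\times Y^S$. Since $\mathcal{L}$ is convex, it lies above this plane,
which gives (i).

\section{Architectural Decomposition}

Fix an offset $\bdelta\in\mathbb{R}^N$. The two layers solve
\begin{align*}
ED:\quad&\min_{\bx,\by}\ Kc^b(\bx)+Kc^p(\by)-\bdelta^\top\bx
&&\text{s.t.}\quad(\bx,\by)\in\Omega_1,\\
FR_s(\bx):\quad&\min_{\by}\ c^p(\by)
&&\text{s.t.}\quad(\bx,\by)\in\Omega_s.
\end{align*}

\begin{definition}\label{def:decomp}
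$SYSTEM$ is \emph{optimally decomposed} into $ED$-$FR$ if its solutions are
exactly the schedules $(\bx,(\by_s))$ for which $(\bx,\by_1)$ solves $ED$ and
$\by_s$ solves $FR_s(\bx)$ for every $s\in S$.
\end{definition}

\begin{theorem}[Decomposition {\cite[Theorem~1]{CMW}}]\label{thm:main}
In the model of Section~II, take any Lagrange multipliers for $SYSTEM$, with
nodal prices $\bpi_s$, and let
\[
\bdelta^*:=\sum_{s\in S}p_s(\bpi_s-\bpi_1).
\]
\begin{itemize}
\item[(a)] If $\bdelta=\bdelta^*$, then $SYSTEM$ is optimally decomposed into
$ED$-$FR$.
\item[(b)] If $SYSTEM$ is optimally decomposed into $ED$-$FR$, then
$\delta_n=\delta_n^*$ at every node $n$ where $x_n^*$ is interior to $X_n$ and
$y_{1,n}^*$ is interior to $Y_n$.
\end{itemize}
\end{theorem}

The Appendix contains the proof, which also explains the form of the offset. A
regulation generator responds to the current price $\bpi_s$. A dispatch generator
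holds one output throughout the interval, so it responds to the mean price
$\bar{\bpi}:=\frac1K\sum_sp_s\bpi_s$. A market for outcome $s$ alone pays both
generators $\bpi_s$, and the dispatch generator needs a further
$\bar{\bpi}-\bpi_s$ per unit to choose correctly. Taking $s=1$ and multiplying by
$K$ gives $\bdelta^*$.

Two further facts can be read from the proof. First, the initial outcome is not
special: running dispatch on demand $\bd_s$ with offset $K(\bar{\bpi}-\bpi_s)$
returns $(\bx^*,\by_s^*)$. Second, no derivative is taken in part (a). That part
therefore holds for continuous, strictly convex costs, with any multipliers
satisfying (i) and (ii).

Related corrections appear in multi-interval markets, where offers or prices are
adjusted by the shadow prices of intertemporal constraints~\cite{Zhao,Guo}.
Decomposition across timescales for more general control problems is studied
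in~\cite{Goel}.

\section{Case Study}

A one-node example illustrates the theorem and shows that neither interiority
condition in part (b) can be dropped. Let $K=2$, with one outcome in each period
and demands $d_1=6$ and $d_2=10$. Let $c^b(u)=c^p(u)=u^2/2$ and $X=Y=[0,10]$. The
optimum is $x^*=4$, $(y_1^*,y_2^*)=(2,6)$, with prices $(\pi_1,\pi_2)=(2,6)$.
Hence $\delta^*=4$. On substituting $y=6-x$, the problem $ED$ becomes
\[
\min_{0\le x\le6}\ 2(x-4)^2+(4-\delta)x+4,
\]
which returns $x^*$ only for $\delta=4$.

Now shrink either $X$ to $[0,4]$ or $Y$ to $[2,10]$. In each case the optimum is
unchanged, the same prices satisfy (i) and (ii), and exactly one interiority
condition fails. The range in $ED$ becomes $0\le x\le4$, so every $\delta\ge4$
returns $x^*$. Each $FR_s(x^*)$ has $y_s^*$ as its only feasible point. Thus
every $\delta\ge4$ gives an optimal decomposition.

\section{Conclusion}

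In the strictly convex DC model of~\cite{CMW}, economic dispatch with the offset
$\bdelta^*$ and frequency regulation are instances of one family of one-period
problems. The nodal prices of the joint problem solve this family term by term.
Both parts of the decomposition theorem follow without a separate analysis of the
optimality conditions of either layer.

\section*{APPENDIX}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\bar{\bpi}:=\frac1K\sum_sp_s\bpi_s$, so that
$\bdelta^*=K(\bar{\bpi}-\bpi_1)$ by~\eqref{eq:mass}. For $s\in S$, consider
\begin{align*}
J_s(\bx,\by)
&:=c^b(\bx)+c^p(\by)-(\bar{\bpi}-\bpi_s)^\top\bx\\
&\phantom{:}=\underbrace{c^b(\bx)-\bar{\bpi}^\top\bx}_{A(\bx)}
\;+\;\underbrace{c^p(\by)-\bpi_s^\top\by}_{B_s(\by)}
\;+\;\bpi_s^\top(\bx+\by).
\end{align*}
Up to an additive constant, $\mathcal{L}=KA(\bx)+\sum_sp_sB_s(\by_s)$. By (i),
therefore, $\bx^*$ minimizes $A$ on $X$ and $\by_s^*$ minimizes $B_s$ on $Y$,
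both uniquely by strict convexity. The third term differs by a constant from
$\ell_s(\bx+\by-\bd_s)$, which is nonnegative on $\Omega_s$ and vanishes at
$(\bx^*,\by_s^*)$ by (ii). Adding the three terms,
\begin{equation}
(\bx^*,\by_s^*)\text{ is the unique minimizer of }J_s\text{ on }\Omega_s.
\label{eq:key}
\end{equation}

\emph{Part (a).} When $\bdelta=\bdelta^*$, the objective of $ED$ is $KJ_1$. The
objective of $FR_s(\bx^*)$ is $J_s(\bx^*,\cdot)$ plus a constant.
By~\eqref{eq:key}, the only solution of $ED$ is $(\bx^*,\by_1^*)$, and the only
solution of $FR_s(\bx^*)$ is $\by_s^*$. So $ED$-$FR$ yields exactly the unique
solution of $SYSTEM$, as Definition~\ref{def:decomp} requires.

\emph{Part (b).} Let $\mathbf{e}_n$ be the $n$th unit vector. The point
$(\bx^*+t\mathbf{e}_n,\ \by_1^*-t\mathbf{e}_n)$ has the same injections for all
$t$, so by interiority it lies in $\Omega_1$ for small $|t|$. Along this segment,
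the objective of $ED$ is minimized at $t=0$ by hypothesis, and so is $KJ_1$
by~\eqref{eq:key}. Both therefore have derivative zero at $t=0$. Their difference
is $(\bdelta^*-\bdelta)^\top(\bx^*+t\mathbf{e}_n)$, whose derivative is
$\delta_n^*-\delta_n$. Hence $\delta_n=\delta_n^*$.
\end{proof}

\end{document}
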